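\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\sat}{\models}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\DP}{D_1^P}

\title{A Simpler Proof That Modified Halpern-Pearl Causality\\
is $\DP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Halpern \cite{Hal15} says that recognizing an actual cause
under the modified Halpern-Pearl definition is $\DP$-complete. This paper
gives a proof that (a) uses one reduction instead of two, (b) needs only
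binary variables, equations that copy a single variable, and a candidate
cause with two conjuncts, and (c) avoids an invalid step in the original
argument. The same approach gives a one-paragraph proof of Halpern's
theorem relating the modified definition to its two predecessors.
\end{abstract}

\section{Introduction}

To decide whether one event caused another, it is natural to imagine the
first event away and ask whether the second goes with it. This test is
defeated by backups. In a familiar story, Suzy's rock breaks a bottle a
moment before Billy's rock would have. Take away Suzy's throw, and the
bottle breaks all the same.

Halpern and Pearl \cite{HP01,HP05} gave two definitions of actual
causality that handle such stories, now called the \emph{original} and
\emph{updated} HP definitions. Halpern \cite{Hal15} later proposed the
\emph{modified} definition, under which we may change the candidate cause
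while freezing other variables at their actual values. If we freeze the
fact that Billy's rock did not hit the bottle, then the bottle's fate does
depend on Suzy. Halpern presented two main results about this definition.
The first is that every conjunct of a cause in the modified sense is a
cause in both of the earlier senses. The second, which is my main concern,
is that recognizing a cause is complete for $\DP$, the class of
intersections of an $\NP$ language with a co-$\NP$ language.

Halpern's argument for the lower bound builds one model to show that the
counterfactual clause of the definition is $\NP$-hard, and another to show
that the minimality clause is co-$\NP$-hard. It then concludes that the
two clauses together are $\DP$-hard. As I explain below, this conclusion
does not follow from the two hardness results.

Here I show that the second model and the final inference can both be
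dropped. Given propositional formulas $\alpha$ and $\beta$ over
$P_1,\ldots,P_n$, take two switches $A$ and $B$, both actually off, and
let every $P_i$ copy $A$. Then the fact that both switches are off is a
cause of
\[
A \land \bigl((B \land \alpha) \lor (\neg B \land \beta)\bigr)
\]
being false exactly when $\alpha$ is satisfiable and $\beta$ is not. That
is the entire reduction.

Section~\ref{sec:defs} recalls the definitions and restates the modified
one in a convenient form, which Section~\ref{sec:examples} illustrates.
Section~\ref{sec:compare} discusses the earlier proofs and what I take
from them. The complexity theorem is proved in
Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} has closing
remarks. The theorem relating the three definitions is proved in the
appendix.

\section{The three HP definitions}\label{sec:defs}

The framework and the three definitions are those of \cite{Hal15}, where
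the motivation for them can be found.

\subsection{Causal models}

A \emph{causal model} $M$ has a set $\U$ of \emph{exogenous} variables and
a finite set $\V$ of \emph{endogenous} variables. Each endogenous variable
has a finite range of values, and an equation that gives its value as a
function of the other variables. All models are \emph{acyclic}: $\V$ can
be ordered so that each equation depends only on exogenous variables and
earlier endogenous variables. A \emph{context} $\vec{u}$ assigns values to
$\U$. By acyclicity, the equations have exactly one solution in each
context; I call the values in this solution the \emph{actual} values.

\subsection{A language for interventions}

An \emph{intervention} $I = (\vec{Y} \gets \vec{y})$ assigns values to
some distinct endogenous variables. It acts on $M$ by replacing their
equations with the constant equations $\vec{Y} = \vec{y}$; the resulting
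model is again acyclic. Throughout, $\phi$ is a Boolean combination of
\emph{primitive events} $Y = y$, where $Y \in \V$. The notation
$(M,\vec{u}) \sat \phi$ means that the actual values satisfy $\phi$, and
$(M,\vec{u}) \sat [I]\phi$ means that the solution in context $\vec{u}$
after applying $I$ does. I say that $I$ \emph{falsifies} $\phi$ if
$(M,\vec{u}) \sat [I]\neg\phi$.

Vectors of variables are also treated as sets. If
$\vec{Y}' \subseteq \vec{Y}$, then $\vec{Y}' \gets \vec{y}$ is the
restriction of $\vec{Y} \gets \vec{y}$ to $\vec{Y}'$. Inside a formula, a
binary variable $Y$ stands for the event $Y=1$.

\subsection{The definitions of causality}

\begin{definition}
A conjunction $\vec{X} = \vec{x}$ of primitive events is a \emph{cause of
$\phi$ in $(M,\vec{u})$} if it satisfies the following conditions.
\begin{description}
\item[\rm AC1.] $(M,\vec{u}) \sat (\vec{X} = \vec{x}) \land \phi$.
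\item[\rm AC2.] The counterfactual condition, in one of the three versions
below.
\item[\rm AC3.] No restriction of $\vec{X} = \vec{x}$ to a proper subset
of $\vec{X}$ satisfies AC1 and (the same version of) AC2.
\end{description}
\end{definition}

In the \emph{original} definition, AC2 asks for a partition
$(\vec{Z},\vec{W})$ of $\V$ with $\vec{X} \subseteq \vec{Z}$ and for
values $\vec{x}'$ and $\vec{w}$ such that the following hold, where
$\vec{z}$ is the actual value of $\vec{Z}$.
\begin{description}
\item[\rm AC2(a).]
$(M,\vec{u}) \sat [\vec{X} \gets \vec{x}', \vec{W} \gets \vec{w}]\neg\phi$.
\item[\rm AC2(b).]
$(M,\vec{u}) \sat [\vec{X} \gets \vec{x}, \vec{W} \gets \vec{w},
\vec{Z}' \gets \vec{z}]\phi$ for all
$\vec{Z}' \subseteq \vec{Z} - \vec{X}$.
\end{description}
The \emph{updated} definition replaces AC2(b) by a stronger requirement.
\begin{description}
\item[\rm AC2(b$^u$).]
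$(M,\vec{u}) \sat [\vec{X} \gets \vec{x}, \vec{W}' \gets \vec{w},
\vec{Z}' \gets \vec{z}]\phi$ for all $\vec{W}' \subseteq \vec{W}$ and
$\vec{Z}' \subseteq \vec{Z} - \vec{X}$.
\end{description}
In the \emph{modified} definition, AC2 is a single clause.
\begin{description}
\item[\rm AC2(a$^m$).] For some $\vec{x}'$ and some
$\vec{W} \subseteq \V - \vec{X}$, the intervention
$(\vec{X} \gets \vec{x}', \vec{W} \gets \vec{w})$ falsifies $\phi$, where
$\vec{w}$ is the actual value of $\vec{W}$.
\end{description}
Unless I say otherwise, ``cause'' refers to the modified definition.

Fix $M$, $\vec{u}$, and $\phi$. An intervention \emph{freezes} the
variables that it sets to their actual values, and \emph{changes} those
that it sets to other values. Let $\Delta(I)$ be the set of variables that
$I$ changes. (A variable that $I$ does not set is never in $\Delta(I)$,
even if $I$ affects it indirectly.) Call a set \emph{critical} if it
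equals $\Delta(I)$ for some $I$ that falsifies $\phi$.

\begin{lemma}\label{lem:critical}
If AC1 holds, then $\vec{X} = \vec{x}$ is a cause of $\phi$ iff $\vec{X}$
is critical and no proper subset of $\vec{X}$ is critical.
\end{lemma}

\begin{proof}
AC1 passes to subsets, so $\vec{X} = \vec{x}$ is a cause iff $\vec{X}$ is
minimal among the sets satisfying AC2(a$^m$). Every critical set
$\Delta(I)$ satisfies AC2(a$^m$): let $\vec{W}$ be the variables that $I$
freezes. Every set satisfying AC2(a$^m$) contains a critical set, namely
$\Delta(\vec{X} \gets \vec{x}', \vec{W} \gets \vec{w})$. So the two
families of sets have the same minimal members.
\end{proof}

The first of Halpern's two theorems follows quickly from this restatement;
the proof is in the appendix.

\begin{theorem}[Halpern \cite{Hal15}]\label{thm:connections}
Every conjunct of a cause of $\phi$ in $(M,\vec{u})$ under the modified
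definition is itself a cause of $\phi$ in $(M,\vec{u})$ under the original
definition and under the updated definition.
\end{theorem}

\section{Examples}\label{sec:examples}

The two examples in this section, both adapted from \cite{Hal15}, show
where the reduction comes from. The proofs do not depend on them.

\begin{example}\label{xam:fire}
Lightning strikes a forest ($L=1$), a match is dropped ($D=1$), and the
forest burns ($F=1$). Is $L=1 \land D=1$ a cause of $F=1$? If the equation
is $F = L \lor D$, it is: $\{L,D\}$ is critical and its proper subsets are
not. If the equation is $F = L \land D$, it is not, since $\{L\}$ is
already critical. If the forest burns regardless of $L$ and $D$, then
again it is not, this time because $\{L,D\}$ is not critical. So two
conjuncts are enough to pose two questions, one that must be answered
``yes'' and one that must be answered ``no''.
\end{example}

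\begin{example}\label{xam:copies}
Let $A$ be a binary variable with actual value $0$, and let
$P_1,\ldots,P_n$ have the equations $P_i = A$. Change $A$ to $1$ and
freeze some of the $P_i$. The frozen ones stay at $0$, and the rest follow
$A$ to $1$. Thus every truth assignment to $P_1,\ldots,P_n$ can be reached
by an intervention that changes only $A$.
\end{example}

\section{Comparison to other proofs}\label{sec:compare}

The closest earlier work is Halpern's own proof.\footnote{My comments on
\cite{Hal15} and \cite{ACHI14} refer to the arXiv versions. I have not
compared the later presentations in Halpern's book \cite{Hal16} and in the
journal version of \cite{ACHI14}.} He writes the causality language as
$L_{\mathrm{AC2}} \cap L_{\mathrm{AC3}}$, where the first language checks
AC1 and AC2(a$^m$) and the second checks AC1 and AC3. This gives the upper
bound, and my argument for the upper bound is essentially his. He then
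shows that $L_{\mathrm{AC2}}$ is $\NP$-hard, using the device of
Example~\ref{xam:copies}, and that $L_{\mathrm{AC3}}$ is co-$\NP$-hard,
using a different model and a candidate cause with $n+2$ conjuncts.

To finish, he relies on the principle that the intersection of an
$\NP$-complete language and a co-$\NP$-complete language is
$\DP$-complete. This is the case $k=1$ of Lemma~3.2 of Aleksandrowicz et
al.\ \cite{ACHI14}, but it is false. The languages
\[
\{0\alpha : \alpha \mbox{ is satisfiable}\}
\quad\mbox{and}\quad
\{1\beta : \beta \mbox{ is unsatisfiable}\}
\]
are complete for $\NP$ and co-$\NP$, respectively, and their intersection
is empty. The trouble is that two reductions produce two instances, while
hardness of the intersection calls for one instance that encodes both
questions.

I get such an instance by adding a second switch to Halpern's first model,
so that the two questions of Example~\ref{xam:fire} become satisfiability
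questions. The use of freezing to choose a truth assignment is thus his.
Reducing from a pair of formulas is the standard method of Papadimitriou
and Yannakakis \cite{PY84}. Nor is it new to let a minimality condition
carry the negative half of the pair; Eiter and Lukasiewicz \cite{EL04} do
so, with quantified formulas, for causal explanations. My contribution is
the particular reduction. I know of no earlier direct reduction for the
modified definition; for example, when Beckers, Chockler, and Halpern
\cite{BCH} study the complexity of harm, they refer back to the argument
of \cite{Hal15}.

For Theorem~\ref{thm:connections}, I use the same contingency as Halpern.
He verifies sufficiency in three stages: first with $\vec{Z}'$ empty, then
for general $\vec{Z}'$, and then for subsets of the contingency. Keeping
track only of the changed variables does all three at once.
Lemma~\ref{lem:critical}, which does this bookkeeping, is implicit in his
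argument. It is also close to an observation of Ibrahim, Rehwald, and
Pretschner \cite[Lemma~1]{IRP19}, that in a binary model the setting
$\vec{x}'$ for a cause must flip every variable in $\vec{X}$.

\section{The complexity of recognizing a cause}\label{sec:complexity}

The class $\DP$, also written $D^P$, consists of the languages
$L_1 \cap L_2$ with $L_1$ in $\NP$ and $L_2$ in co-$\NP$. The only outside
facts that I use are the $\NP$-completeness of propositional
satisfiability and its immediate consequence \cite{PY84} that
\[
\mbox{SAT-UNSAT} = \{(\alpha,\beta) : \alpha \mbox{ is satisfiable and }
\beta \mbox{ is unsatisfiable}\}
\]
is $\DP$-complete under polynomial-time many-one reductions. (Reduce $L_1$
and the complement of $L_2$ to satisfiability, and pair the outputs.)

An input is a tuple $\langle M,\vec{u},\phi,\vec{X},\vec{x}\rangle$. As is
implicit in \cite{Hal15}, models are represented so that interventions
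have polynomial size and the equations can be solved under a given
intervention in polynomial time. For instance, the ranges can be listed,
and the equations given in acyclic order by formulas or circuits.

\begin{theorem}\label{thm:complexity}
Deciding whether $\vec{X} = \vec{x}$ is a cause of $\phi$ in $(M,\vec{u})$
under the modified definition is $\DP$-complete. It remains so if all
variables are binary, each equation copies a single variable, and
$|\vec{X}| = 2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:critical}, $\vec{X} = \vec{x}$ is a cause iff (i) AC1
holds and some $I$ with $\Delta(I) = \vec{X}$ falsifies $\phi$, and (ii)
no $I$ with $\Delta(I) \subsetneq \vec{X}$ falsifies $\phi$. Since AC1 and
any given $I$ can be checked in polynomial time, (i) is in $\NP$ and (ii)
is in co-$\NP$. So the problem is in $\DP$.

For hardness, let $\alpha$ and $\beta$ be propositional formulas whose
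variables are among $P_1,\ldots,P_n$. Let $M$ be the binary model with
exogenous variable $U$, endogenous variables $A,B,P_1,\ldots,P_n$, and
equations
\[
A = U, \qquad B = U, \qquad P_i = A \quad (i = 1,\ldots,n).
\]
Take the context $U=0$, the candidate cause $A=0 \land B=0$, and the
effect $\phi = \neg\psi$, where
\[
\psi = A \land \bigl((B \land \alpha) \lor (\neg B \land \beta)\bigr).
\]
This instance can be written down in polynomial time. All actual values
are $0$, so AC1 holds.

Consider an intervention $I$ with $\Delta(I) \subseteq \{A,B\}$. Under
$I$, each of $A$ and $B$ is $1$ if it is changed and $0$ otherwise. If $A$
is not changed, then $\psi$ is false. If $A$ is changed, then $\psi$
reduces to $\alpha$ or to $\beta$, according as $B$ is changed or not.
Moreover, $P_i$ is then $0$ if it is frozen and $1$ otherwise, so by
choosing which $P_i$ to freeze we obtain any truth assignment, without
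altering $\Delta(I)$. Hence
\begin{itemize}
\item $\emptyset$ and $\{B\}$ are not critical;
\item $\{A\}$ is critical iff $\beta$ is satisfiable;
\item $\{A,B\}$ is critical iff $\alpha$ is satisfiable.
\end{itemize}
By Lemma~\ref{lem:critical}, $A=0 \land B=0$ is a cause of $\phi$ iff
$(\alpha,\beta)$ is in SAT-UNSAT.
\end{proof}

\begin{remark}
The effect can be made a primitive event, at the price of one equation
that is not a copy. Add a variable $Y$ with equation $Y = \psi$, and take
the effect to be $Y=0$. An intervention $I$ with
$\Delta(I) \subseteq \{A,B\}$ falsifies $Y=0$ iff it leaves $Y$ unfrozen
and makes $\psi$ true, so the same subsets of $\{A,B\}$ are critical.
\end{remark}

The same construction yields Halpern's companion result for single
conjuncts. It shows that the two conjuncts in
Theorem~\ref{thm:complexity} cannot be reduced to one unless
$\NP = \mbox{co-}\NP$.

\begin{theorem}[Halpern \cite{Hal15}]
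Deciding whether a primitive event $X=x$ is a cause of $\phi$ in
$(M,\vec{u})$ under the modified definition is $\NP$-complete.
\end{theorem}

\begin{proof}
If $\Delta(I) = \emptyset$, then the actual values still solve the
equations after $I$ is applied. So when AC1 holds, $\emptyset$ is not
critical. By Lemma~\ref{lem:critical}, $X=x$ is therefore a cause iff AC1
holds and $\{X\}$ is critical, which is an $\NP$ condition. For hardness,
in the proof of Theorem~\ref{thm:complexity}, $A=0$ is a cause of $\phi$
iff $\beta$ is satisfiable.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the modified definition, a cause is a minimal set of variables that
an intervention has to change in order to falsify the effect. Freezing
costs nothing in this minimization, so it can encode a truth assignment,
and two switches then suffice to express both halves of a $\DP$ question.
This establishes Halpern's complexity theorem as he stated it. The
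intersection principle discussed in Section~\ref{sec:compare} is also used
in \cite{ACHI14}, one level higher in the polynomial hierarchy, for the
updated definition. I make no claim about that result here.

\appendix

\section{Proof of Theorem~\ref{thm:connections}}

\noindent\textbf{Theorem~\ref{thm:connections}.}
\emph{Every conjunct of a cause of $\phi$ in $(M,\vec{u})$ under the
modified definition is itself a cause of $\phi$ in $(M,\vec{u})$ under the
original definition and under the updated definition.}

\begin{proof}
Let $X=x$ be a conjunct of the cause $\vec{X} = \vec{x}$; it inherits AC1.
By Lemma~\ref{lem:critical}, some $I$ with $\Delta(I) = \vec{X}$ falsifies
$\phi$. Write $I$ as $(X \gets x', \vec{W} \gets \vec{w})$, and let
$\vec{Z} = \V - \vec{W}$. This gives AC2(a) for $X=x$. Each intervention
$(X \gets x, \vec{W}' \gets \vec{w}, \vec{Z}' \gets \vec{z})$ in
AC2(b$^u$) freezes $X$ and $\vec{Z}'$ and agrees with $I$ on $\vec{W}'$,
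so it changes only variables in $\vec{X} - \{X\}$. No proper subset of
$\vec{X}$ is critical, so this intervention leaves $\phi$ true. This gives
AC2(b$^u$), and with it the special case AC2(b). Finally, AC3 holds
because the empty conjunction cannot satisfy AC2: for any choice of
$\vec{W}$ and $\vec{w}$, AC2(a) would require
$[\vec{W} \gets \vec{w}]\neg\phi$, while AC2(b) and AC2(b$^u$) would each
require $[\vec{W} \gets \vec{w}]\phi$.
\end{proof}

\end{document}
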